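# SYMMETRIC STATISTICS OF MARKOV CHAINS AND THE POISSONIAN BOUND FOR EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

We determine the stationary Markov chains whose sample, once its order is forgotten, is dominated by an independent sample uniformly in the sample size. Uniform absolute continuity holds exactly when the transition operator is Hilbert–Schmidt and the maximal correlation of two consecutive states is less than one. Domination by a fixed power of the independent law holds exactly when, in addition, some iterated transition density belongs to $L^p$ for some $p>2$. For these chains, every exponential inequality for a symmetric function of independent variables remains true up to constants. In particular, Talagrand's inequality for empirical processes holds with its Poissonian tail, which Samson had left open for dependent samples.

**1. Introduction.** Let $X_1,\dots,X_n$ be random variables with values in a space $S$, and let $\mathscr F$ be a countable class of measurable functions with $|g|\le U$ for all $g\in\mathscr F$. Put

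$$Z=\sup_{g\in\mathscr F}\Big|\sum_{i=1}^n g(X_i)\Big|,\qquad \Sigma^2=\sup_{g\in\mathscr F}\sum_{i=1}^n g^2(X_i).$$

For independent variables, Talagrand ([18], Theorem 1.4) proved that there is a numerical constant $C$ such that, for every $t\ge0$,

$$\mathbb P(|Z-\mathbb EZ|\ge t)\le C\exp\Big(-\frac{t}{CU}\log\Big(1+\frac{Ut}{\mathbb E\Sigma^2}\Big)\Big).\tag{1.1}$$

The bound is Gaussian for small $t$ and Poissonian for large $t$.

Building on work of Marton [12], Samson [16] extended the convex concentration inequalities for product measures to uniformly ergodic Markov chains and $\Phi$-mixing processes. For $Z$ he obtained a Bernstein-type bound, with a variance term larger than $\mathbb E\Sigma^2$, and he left the Poissonian bound open. Concentration for dependent samples has since been developed by martingale and coupling methods [4], [9], [14], by transport inequalities [19] and by regeneration [2]. These works give tails of Gaussian or Bernstein type. For empirical processes [2] and $U$-statistics [5], the estimates also contain factors $\log n$. The absence of the Poissonian tail is not an accident of method: we shall see that (1.1) fails for some contracting chains.

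Our starting point is that $Z$ does not depend on the order of the observations. We compare the unordered sample directly with an independent one. Let $(X_i)$ be a stationary Markov chain with marginal law $\pi$, and let $P_n$ be the law of $(X_1,\dots,X_n)$. A subset of $S^n$ is called *symmetric* if it is invariant under permutations of the coordinates. We ask when there are constants $C,\theta>0$ such that

$$P_n(A)\le C\,\pi^n(A)^\theta\qquad\text{for every $n$ and every symmetric }A\subset S^n,\tag{1.2}$$

where $\pi^n$ is the product measure. If all sets $A$ were allowed, only independent sequences would satisfy (1.2).

Our main result, Theorem 2, answers this question completely. Write $k_m$ for the density of $(X_0,X_m)$ with respect to $\pi^2$, when it exists, and $\rho$ for the maximal correlation of $X_0$ and $X_1$. Then (1.2) holds if and only if

$$k_1\in L^2,\qquad \rho<1,\qquad k_m\in L^p\ \text{ for some }m\ge1,\ p>2.\tag{1.3}$$

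The first two conditions alone characterize the qualitative form of (1.2), namely absolute continuity uniformly in $n$ (Theorem 1). No reversibility, minorization or smoothness is assumed. Nondegenerate Gaussian autoregressions of order one satisfy (1.3), although they are in general not $\Phi$-mixing.

Inequality (1.2) carries over to the chain every exponential bound, known or future, for a symmetric statistic of an independent sample. The centering and the variance terms are unchanged, and no factor depending on $n$ is lost. The constants $C$ and $\theta$ depend on the chain, in a less explicit way than those of [16].

The closest earlier results known to us are the following. De Bernardini, Gallesco and Popov [3] bounded, uniformly in $n$, the total variation distance between the occupation measures of a chain and of an independent sequence, under regularity assumptions and two-sided bounds on the transition density. Neumann [13] coupled density estimators built from dependent and from independent data. Such estimates do not control rare events. Han and Niles-Weed [8] bounded the $\chi^2$-divergence between a randomly permuted family of *independent* variables and an i.i.d. sample. We borrow from them the use of complex Gaussian integrals to bound sums over permutations. The same integrals underlie the isomorphism theorems for occupation fields (see [11]).

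Section 2 contains the two characterizations and their proofs. In Section 3 we deduce (1.1) under (1.3), and we show that the last condition of (1.3) is necessary for (1.1) when the first two hold.

**2. Information inequalities for unordered samples.** Throughout, $S$ is a Polish space and $(X_i)_{i\ge0}$ is a stationary Markov chain on $S$ with marginal law $\pi$. We write $X=(X_1,\dots,X_n)$, and $X^*$ denotes a sample with law $\pi^n$. Let $K$ be the transition operator on $L^2(\pi)$, let $\Pi f=\int f\,d\pi$, and let $L^2_0$ be the space of centered functions. The maximal correlation is the operator norm

$$\rho=\|K-\Pi\|.$$

We write $k=k_1$. The statement $k_m\in L^p$ includes the existence of this density and refers to the measure $\pi^2$. Thus $k\in L^2$ means that $K$ is Hilbert–Schmidt. The average of a function or a measure on $S^n$ over all permutations of the coordinates is denoted by $\operatorname{Sym}$, and $H(\cdot\,|\,\cdot)$ is relative entropy. Constants $c,C>0$ depend only on the chain and may change from line to line.

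We begin with examples. If $k\in L^2$, then $K$ is compact. In that case $\rho=1$ only if some nonconstant function of $X_1$ is almost surely equal to a function of $X_0$. This is excluded if $k>0$, and also if the chain is contracting in the sense of [12]. Hence (1.3) holds for every chain of either kind with $k\in L^p$, $p>2$.

Next, let the chain be Gaussian in $\mathbb R^d$, with $(X_0,X_1)$ nondegenerate. In canonical coordinates, $k$ is a product of Mehler kernels whose largest parameter is $\rho<1$. It belongs to $L^p$ whenever $(p-1)\rho<1$, so (1.3) holds.

Hidden Markov models are covered whenever the hidden chain is. Indeed, the chain of pairs (state, observation) has the same $\rho$ and the same densities $k_m$.

Finally, take $S=\{1,2,\dots\}$, $\pi_i=2^{-i}$, $h_i=1/(i+1)$ and

$$K(i,\cdot)=h_i\delta_i+(1-h_i)\mu,\tag{2.1}$$

where $\mu$ is the probability proportional to $(1-h_i)\pi_i$. This chain is contracting, since $K(i,\cdot)\ge\mu/2$. Since $\sum h_i^2<\infty$, it satisfies $k\in L^2$, and so $\rho<1$. But $k_m(i,i)\ge h_i^m/\pi_i$, so no $k_m$ belongs to any $L^p$ with $p>2$. This example separates the two theorems that follow.

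THEOREM 1. *The following are equivalent.*

(i) *For every $\varepsilon>0$ there is $\delta>0$ such that, for all $n$ and all symmetric $A\subset S^n$, $\pi^n(A)\le\delta$ implies $P_n(A)\le\varepsilon$.*

(ii) *$k\in L^2$ and $\rho<1$.*

THEOREM 2. *The following are equivalent.*

(i) *Inequality* (1.2) *holds for some $C,\theta>0$.*

(ii) *There is $C$ such that, for all $n$ and all probability measures $Q$ on $S^n$,*

$$H(\operatorname{Sym}Q\,|\,\pi^n)\le C\,\big(H(Q\,|\,P_n)+1\big).\tag{2.2}$$

(iii) *$k\in L^2$, $\rho<1$, and $k_m\in L^p$ for some $m\ge1$ and $p>2$.*

Stationarity of the starting point is not essential. By the Cauchy–Schwarz inequality, $\mathbb P(X\in A\,|\,X_0=x)\le\|k(x,\cdot)\|_2\,P_n(A)^{1/2}$.

We give two consequences before turning to the proofs.

COROLLARY 1. *Assume* (1.2). *Then $\operatorname{Sym}P_n$ has a density $L_n$ with respect to $\pi^n$, and $\sup_n\|L_n\|_r<\infty$ for some $r>1$. Consequently, with $r'=r/(r-1)$, every symmetric function $F$ satisfies*

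$$\|F(X)\|_p\le C^{1/p}\,\|F(X^*)\|_{r'p},\qquad p\ge1.\tag{2.3}$$

PROOF. We may assume $\theta<1$. Every $\pi^n$-null set is contained in a symmetric one, so $L_n$ exists. For $A=\{L_n>t\}$ we have $t\pi^n(A)\le P_n(A)\le C\pi^n(A)^\theta$. Hence $\pi^n(L_n>t)\le(C/t)^{1/(1-\theta)}$, and any $r<1/(1-\theta)$ will do. Hölder's inequality gives (2.3). □

For instance, the exponential inequalities for canonical $U$-statistics of order two [6] and of any order [1] hold for the chain, with different constants, whenever the kernel does not depend on the indices.

The next corollary concerns two of Talagrand's notions of distance from a point to a set:

$$f_{\rm conv}(A,x)=\sup_{\alpha\ge0,\ |\alpha|=1}\ \inf_{y\in A}\sum_i\alpha_i\mathbf 1_{x_i\ne y_i},\qquad f_q(A,x)=\inf_{y^1,\dots,y^q\in A}\#\big\{i:x_i\notin\{y_i^1,\dots,y_i^q\}\big\}.$$

COROLLARY 2. *Assume* (1.2). *For every symmetric set $A$, every integer $q\ge2$ and every $t\ge0$,*

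$$P_n(A)\,P_n\big(f_{\rm conv}(A,\cdot)\ge t\big)\le C^2e^{-\theta t^2/4},\qquad P_n(A)^q\,P_n\big(f_q(A,\cdot)\ge t\big)\le C^{q+1}q^{-\theta t}.$$

PROOF. Both functionals are symmetric in $x$. With $\pi^n$ in place of $P_n$, the left-hand sides are at most $e^{-t^2/4}$ and $q^{-t}$, by Theorems 4.1.1 and 3.1.1 of [17]. Apply (1.2) to each factor. □

The sufficiency in both theorems rests on one estimate.

PROPOSITION 1. *Assume that $k\in L^2$ and $\rho<1$. There are constants $C,\theta_0>0$ and a function $\sigma\ge0$ with $\int\sigma\,d\pi\le1$ having the following property. For $h\ge0$ and $x\in S^n$, set*

$$T_h(x)=\sum_{i=1}^n\log\Big(1+\frac hn\,\sigma(x_i)\Big).$$

*Then, for all $n\ge1$, $h>0$, $B\ge1$ and all symmetric sets $A\subset\{T_h\le Bh\}$,*

$$P_n(A)\le C\,e^{h}\,\pi^n(A)^{\theta_0/B}.\tag{2.4}$$

Here is the plan. We split $k$ into a part of finite rank and a small remainder $R$. A Gaussian integral turns the first part into a mixture of product functions (Lemma 1). Each of them is multiplied by correction terms made of paths of $R$. There are many such terms, but symmetrization shrinks each centered variable (Lemma 2), and every path is centered at both ends. In a Hilbert norm adapted to the Gaussian variable, this makes the corrections summable (Lemma 3).

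Assume $k\in L^2$ and $\rho<1$ until Proposition 1 is proved. Set

$$\eta=(1-\rho)/4,\qquad\varepsilon=10^{-4}\eta^2.$$

Choose a finite partition of $S$ such that the conditional expectation $\bar k$ of $k$ given the product partition satisfies $\|k-\bar k\|_2\le\varepsilon$. The kernel $\bar k-1$ is a compression of $K-\Pi$. Its singular value decomposition gives

$$k(x,x')=\sum_{\alpha=0}^Du_\alpha(x)v_\alpha(x')+R(x,x'),\qquad\|R\|_2\le\varepsilon.\tag{2.5}$$

Here $u_0=v_0=1$. Each of the families $(u_\alpha)_{\alpha\ge1}$ and $(v_\alpha)_{\alpha\ge1}$ consists of bounded, real, centered, mutually orthogonal functions of squared norm at most $\rho$. The kernel $R=k-\bar k$ is centered in each variable. Define

$$\sigma(x)=\frac2{\eta\varepsilon}\int R(x,x')^2\,d\pi(x'),$$

so that $\int\sigma\,d\pi\le2\varepsilon/\eta\le1$. Define also

$$r_1=1,\qquad r_\ell(x_1,\dots,x_\ell)=R(x_1,x_2)\cdots R(x_{\ell-1},x_\ell)\quad(\ell\ge2).$$

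These functions are integrable, because the kernel $|R|$ defines a bounded operator on $L^2(\pi)$.

Let $\mathscr A$ be the set of formal series $\sum_{n\ge0}f_n$, where $f_n\in L^1(\pi^n)$ is complex valued and symmetric. With the product $f\cdot g=\operatorname{Sym}(f\otimes g)$, it is a commutative graded algebra. Consider the matrix $M$ with entries in $\mathscr A$ given by

$$M_{\alpha\beta}=\sum_{\ell\ge1}\operatorname{Sym}\big(v_\alpha(x_1)\,r_\ell\,u_\beta(x_\ell)\big),\qquad0\le\alpha,\beta\le D.$$

Let $M'$ be obtained from $M$ by deleting the row and the column of index $0$.

Let $z=(z_0,\dots,z_D)$ have independent standard complex Gaussian coordinates, with $\mathbb E|z_\alpha|^2=1$. Define functions on $S$ by

$$\varphi=\sum_{\beta\ge1}z_\beta u_\beta,\quad\psi=\sum_{\alpha\ge1}\bar z_\alpha v_\alpha,\quad a=z_0+\varphi,\quad b=\bar z_0+\psi,\quad w(x)=a(x)b(x).$$

In $\mathscr A$, put

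$$m_\ell=\operatorname{Sym}\big(b(x_1)\,r_\ell\,a(x_\ell)\big),\qquad G=\det(I-M')\cdot\exp\Big(\sum_{\ell\ge2}m_\ell\Big),$$

and let $G_j$ be the term of degree $j$ in $G$. In particular $G_0=1$.

LEMMA 1. *The density $L_n=\operatorname{Sym}\prod_{i<n}k(x_i,x_{i+1})$ satisfies*

$$L_n=\mathbb E\sum_{j=0}^n\frac{\operatorname{Sym}\big(w^{\otimes(n-j)}\otimes G_j\big)}{(n-j)!},$$

*where the expectation is over $z$.*

PROOF. Expand the product $v_0(x_1)\prod_{i<n}k(x_i,x_{i+1})\,u_0(x_n)$ by (2.5), and cut it at each edge where a term $u_\alpha v_\alpha$ is chosen. Each piece is a term of an entry of $M$. Together with Cramer's rule, this gives

$$1+\sum_{n\ge1}L_n=\sum_{i\ge0}(M^i)_{00}=\det(I-M')\cdot\det(I-M)^{-1}.$$

For complex matrices of small norm, we have the Gaussian formula

$$\det(I-M)^{-1}=\mathbb E\exp\Big(\sum_{\alpha,\beta}\bar z_\alpha M_{\alpha\beta}z_\beta\Big).$$

Degree by degree, it is a polynomial identity in the entries. It therefore holds in $\mathscr A$, since our entries have no constant term. The exponent equals $w+\sum_{\ell\ge2}m_\ell$. Taking the term of degree $n$ proves the lemma. □

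Now fix $z\ne0$ and $0\le j\le n$, and write

$$s=|z_0|^2,\qquad t=|z|^2-s,\qquad\tau=j/n,\qquad\Theta=t+\tau|z|^2.$$

Then $\|\varphi\|_2^2\le\rho t$ and $\|\psi\|_2^2\le\rho t$. We introduce the weights

$$W_0=\frac{|a|^2+|b|^2}2+\eta\,\frac{|\varphi|^2+|\psi|^2}2+\eta t,\qquad W=W_0+\frac\eta2\,\tau|z|^2\sigma,$$

and set $\Lambda=\int W\,d\pi$ and $\nu=W/\Lambda$. Thus $\nu$ is a probability density, and $|w|\le W$.

We have $s\le(1+\eta^{-1})(|a|^2+\eta|\varphi|^2)$, and the same holds with $b,\psi$. Hence $W_0\ge\eta|z|^2/2$. Since $\varphi$ and $\psi$ are centered, $\int W_0\,d\pi\le s+(1-2\eta)t$. It follows that

$$\Lambda\le(1+\varepsilon\tau)\big(s+(1-\tfrac74\eta)t\big)\le2|z|^2,\qquad\nu\ge\frac\eta4(1+\tau\sigma),\qquad W\le W_0(1+\tau\sigma).\tag{2.6}$$

Let $\mathscr H$ be the complex Hilbert space with norm $\|f\|_\nu^2=\int|f|^2\nu^{-1}d\pi$. We use the same notation for the norm of its tensor powers. Writing $\nu^n$ for the product measure $(\nu\,d\pi)^{\otimes n}$, we have

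$$\int_A|f|\,d\pi^n\le\|f\|_\nu\;\nu^n(A)^{1/2},\qquad f\in\mathscr H^{\otimes n}.\tag{2.7}$$

The vector $\xi=w/\Lambda$ satisfies $\|\xi\|_\nu\le1$. Moreover

$$\langle f,\xi\rangle_\nu=\int f\chi\,d\pi,\qquad\text{where }\chi=\bar w/W,\quad|\chi|\le1.$$

For $j\ge1$, we give $\mathscr H$ a second, equivalent, Hilbert norm,

$$[f]^2=\Big|\int f\chi\,d\pi\Big|^2+\tau\|f\|_\nu^2.$$

The corresponding tensor norm of $g\in\mathscr H^{\otimes i}$ is

$$[g]^2=\sum_{J\subset\{1,\dots,i\}}\tau^{|J|}\,\|g_J\|_\nu^2,$$

where $g_J$ is obtained by integrating each variable outside $J$ against $\chi\,d\pi$. This norm is invariant under permutations of the variables. Therefore

$$[\operatorname{Sym}(g\otimes g')]\le[g]\,[g'].\tag{2.8}$$

On scalars, $[\,\cdot\,]$ is the modulus. With this convention the next two lemmas are trivial for $j=0$.

LEMMA 2. *For every symmetric $g\in\mathscr H^{\otimes j}$,*

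$$\big\|\operatorname{Sym}\big(\xi^{\otimes(n-j)}\otimes g\big)\big\|_\nu\le[g].$$

PROOF. We follow the classical computation of the variance of a $U$-statistic. The function on the left is the average, over the subsets $I\subset\{1,\dots,n\}$ of size $j$, of $F_I=g(x_I)\prod_{i\notin I}\xi(x_i)$. By symmetry, its squared norm is the average of $\langle F_{I_0},F_I\rangle_\nu$, where $I_0=\{1,\dots,j\}$. Now

$$\langle F_{I_0},F_I\rangle_\nu=\|\xi\|_\nu^{2(n-|I_0\cup I|)}\,\|g_{I_0\cap I}\|_\nu^2\le\|g_{I_0\cap I}\|_\nu^2.$$

For a given $J\subset I_0$, the proportion of sets $I$ that contain $J$ is at most $(j/n)^{|J|}$. □

LEMMA 3. *We have $[G_j]\le C\exp(-2j+\eta\Theta/4)$, with $C$ independent of $z$, $j$ and $n$.*

PROOF. We first treat the interior of a path. For $\ell\ge2$, measure $r_\ell$ in the Hilbert tensor norm which is that of $L^2(\pi)$ in $x_1$ and $x_\ell$, and $[\,\cdot\,]$ in the other variables. Its square is a sum over $J\subset\{2,\dots,\ell-1\}$.

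Fix such a set $J$, and integrate the other interior variables against $\chi\,d\pi$. What remains is a product of $|J|+1$ kernels of operators of the form $(R\chi)^iR$. The exponents $i$ add up to $\ell-2-|J|$. Since $R$ has operator norm at most $\varepsilon$ and $|\chi|\le1$,

$$\int\big|\big((R\chi)^iR\big)(x,x')\big|^2d\pi(x')\le\varepsilon^{2i}\,\|R(x,\cdot)\|_2^2.$$

By (2.6) and the definition of $\sigma$,

$$\frac{\tau}{\nu(x)}\,\|R(x,\cdot)\|_2^2\le2\varepsilon.$$

Integrating the remaining variables from right to left, we bound the term of index $J$ by $\varepsilon^2(2\varepsilon)^{|J|}\varepsilon^{2(\ell-2-|J|)}$. After summation over $J$, the norm of $r_\ell$ is at most

$$\varepsilon\,(2\varepsilon+\varepsilon^2)^{(\ell-2)/2}\le\tfrac13(3\varepsilon)^{\ell/2}.\tag{2.9}$$

We next treat the ends. Since $|\chi|\le1$,

$$|1-\chi|^2\le2(1-\operatorname{Re}\chi)\le\frac{4\,(W-\operatorname{Re}w)}{\eta|z|^2}.$$

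Also

$$\int(W-\operatorname{Re}w)\,d\pi=\Lambda-s-\operatorname{Re}\int\varphi\psi\,d\pi\le2\Theta.$$

Writing $b\chi-\bar z_0=\psi\chi+\bar z_0(\chi-1)$, we obtain $\|b\chi-\bar z_0\|_2^2\le2t+16\Theta/\eta$. Furthermore $|b|^2/\nu\le2\Lambda\le4|z|^2$. So, for every *centered* $f\in L^2(\pi)$,

$$[bf]^2=\Big|\int f\,(b\chi-\bar z_0)\,d\pi\Big|^2+\tau\int\frac{|b|^2|f|^2}\nu\,d\pi\le\frac{18\,\Theta}\eta\,\|f\|_2^2.$$

The same bound holds for $[af]^2$.

The function $r_\ell$ is centered in $x_1$ and in $x_\ell$. Operator norms multiply under Hilbert tensor products, so (2.9) gives $[m_\ell]\le6\eta^{-1}\Theta(3\varepsilon)^{\ell/2}$. As $e^2\sqrt{3\varepsilon}\le1/2$,

$$\sum_{\ell\ge2}e^{2\ell}[m_\ell]\le\frac{36\,e^4\varepsilon}{\eta}\,\Theta\le\frac{\eta\Theta}4.$$

Finally, $u_\alpha$ and $v_\alpha$ are bounded and $\nu\ge\eta/4$. Multiplication by any of these functions thus has norm at most $C$ from $L^2(\pi)$ to $(\mathscr H,[\,\cdot\,])$. Hence the term of degree $\ell$ in $M_{\alpha\beta}$ has norm at most $C(3\varepsilon)^{\ell/2}$ for every $\ell\ge1$.

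By (2.8), the quantity $\sum_ie^{2i}[f_i]$ is submultiplicative on series. It is at most $C$ for $\det(I-M')$, which is a fixed polynomial in the entries of $M'$. It is at most $e^{\eta\Theta/4}$ for $\exp(\sum_{\ell\ge2}m_\ell)$. The lemma follows. □

PROOF OF PROPOSITION 1. For a symmetric set $A$, we have $P_n(A)=\int_AL_n\,d\pi^n$. Lemmas 1–3 and (2.7) give

$$P_n(A)\le C\sum_{j=0}^ne^{-2j}\,\mathbb E\Big(\frac{\Lambda^{n-j}}{(n-j)!}\,e^{\eta\Theta/4}\,\nu^n(A)^{1/2}\Big),\tag{2.10}$$

where $\Lambda$, $\Theta$ and $\nu$ depend on $z$ and $j$. It remains to compare the product measures $\nu^n$ and $\pi^n$.

Let $\nu_0=W_0/\int W_0\,d\pi$. Since $|\varphi|,|\psi|\le C\sqrt t$, we have $|W_0-s|\le C|z|\sqrt t$ pointwise. As $W_0\ge\eta|z|^2/2$, there is a constant $C_1>0$ such that

$$\int\nu_0^2\,d\pi\le1+C_1t/|z|^2.$$

The function $h\mapsto T_h$ is nondecreasing, concave and zero at the origin. So $T_j\le B(h+j)$ on $A$. By (2.6), $\nu\le\nu_0(1+\tau\sigma)$, and the Cauchy–Schwarz inequality yields

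$$\nu^n(A)\le e^{B(h+j)}\,\big(1+C_1t/|z|^2\big)^{n/2}\,\pi^n(A)^{1/2}.$$

Take $\theta_0=\min(1/4,\eta/(4C_1))$ and $\theta=\theta_0/B$. Because $\nu^n(A)\le1$,

$$\nu^n(A)^{1/2}\le\nu^n(A)^{2\theta}\le e^{(h+j)/2}\Big(1+\frac{\eta t}{4|z|^2}\Big)^n\pi^n(A)^\theta.$$

By (2.6) again,

$$\Lambda^{n-j}\Big(1+\frac{\eta t}{4|z|^2}\Big)^n\le e^{(\varepsilon+\eta/4)j}\,\big(s+(1-\tfrac32\eta)t\big)^{n-j}.$$

Note also that $\Theta\le2t+\tau s$.

The variable $s$ is standard exponential, and $t$ is an independent sum of $D$ standard exponentials. For $0\le i\le n$,

$$\frac{\mathbb E\big(s^ie^{\eta\tau s/4}\big)}{i!}=\Big(1-\frac{\eta\tau}4\Big)^{-i-1}\le e^{\eta j}.$$

The binomial formula then gives

$$\mathbb E\Big(\frac{(s+(1-\frac32\eta)t)^{n-j}}{(n-j)!}\,e^{\eta t/2+\eta\tau s/4}\Big)\le e^{\eta j}\,\mathbb Ee^{(1-\eta)t}=e^{\eta j}\eta^{-D}.$$

Since $\frac12+\varepsilon+\frac54\eta<1$, the $j$th term of (2.10) is at most $Ce^{-j}e^{h/2}\pi^n(A)^\theta$. Summing over $j$ proves (2.4). □

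PROOF OF THEOREM 1. Assume (ii). The function $T_1$ is symmetric, and $\mathbb ET_1(X)\le1$. Proposition 1 and Markov's inequality give, for every symmetric $A$ and every $B\ge1$,

$$P_n(A)\le C\,\pi^n(A)^{\theta_0/B}+1/B.$$

This implies (i).

Now assume (i), and let $\delta$ correspond to the value $\varepsilon=1/2$. Taking $n=2$ shows that the density $k$ exists. The rest of the proof has three steps.

*Step 1: a central limit theorem.* Choose $N\ge1$ with $2e^{-N}\le\delta$. Given $E\subset S$ with $0<\pi(E)\le1/2$, let $n=\lceil N/\pi(E)\rceil$. The symmetric set $E^n\cup(E^c)^n$ has $\pi^n$-measure at most $\delta$. So $X$ visits both $E$ and $E^c$ with probability at least $1/2$. By a union bound,

$$\mathbb P\big(\mathbf 1_E(X_0)\ne\mathbf 1_E(X_1)\big)\ge\pi(E)/(2N).$$

A reversible kernel with positive conductance has a spectral gap [10]. Applied to $(K+K^*)/2$, this gives $\langle f,(I-K)f\rangle\ge c\|f\|_2^2$ on $L^2_0$. Hence the chain is ergodic and $I-K$ is invertible on $L^2_0$.

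By the theorem of Gordin and Lifšic [7], if $f=(I-K)g$ with $g\in L^2_0$, then $n^{-1/2}\sum_{i\le n}f(X_i)$ is asymptotically centered normal with variance $\|g\|_2^2-\|Kg\|_2^2$. This variance is $\langle f,Vf\rangle$, where, on $L^2_0$,

$$V=(I-K^*)^{-1}(I-K^*K)(I-K)^{-1}=(I-K)^{-1}+(I-K^*)^{-1}-I.\tag{2.11}$$

*Step 2: comparison of the Gaussian limits.* We argue as in the Feldman–Hájek theorem. In a finite-dimensional subspace of $L^2_0$, choose an orthonormal basis $f_1,\dots,f_d$ which diagonalizes the compression of $V$, with eigenvalues $\lambda_1,\dots,\lambda_d$. The vector of normalized sums of the $f_l$ is a symmetric statistic. Its law converges to the standard Gaussian measure $\gamma$ under $\pi^n$, and to $\gamma'=\mathscr N(0,\operatorname{diag}(\lambda_l))$ under $P_n$. By the portmanteau theorem, for every open $O\subset\mathbb R^d$,

$$\gamma(\overline O)<\delta\quad\Longrightarrow\quad\gamma'(O)\le1/2.\tag{2.12}$$

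Taking $d=1$ and a short interval $O$ around the origin, we get $V\ge cI$. Thus, on $L^2_0$,

$$\|g\|_2^2-\|Kg\|_2^2\ge c\|(I-K)g\|_2^2\ge c'\|g\|_2^2,$$

which means that $\rho<1$.

Next let $\Delta=\sum_l(\lambda_l-1)^2$, and suppose $\Delta>0$. Take

$$O=\Big\{y:\sum_l(\lambda_l-1)(y_l^2-1)>\Delta/2\Big\}.$$

Chebyshev's inequality gives $\gamma(\overline O)\le8/\Delta$ and $\gamma'(O)\ge1-8\|V\|^2/\Delta$. By (2.12), $\Delta$ is bounded independently of the subspace. So $V-I$ is Hilbert–Schmidt. Extending it by zero on the constants and using (2.11), we find that both operators

$$H_0=\sum_{m\ge1}(K^m+K^{*m}-2\Pi),\qquad H_1=(I-K^*)H_0(I-K)=K+K^*-2K^*K$$

are Hilbert–Schmidt on $L^2(\pi)$.

*Step 3: positivity.* Let $Y=K+K^*$, with kernel $y\ge0$, and let $Y_T$ be the operator with kernel $y\mathbf 1_{y>T}$. We claim that $\|Y_T\|\le1/4$ for large $T$.

Let $f,g\ge0$ be unit vectors of $L^2(\pi)$. For $u>0$, put $f'=f\mathbf 1_{f>u}$ and $g'=g\mathbf 1_{g>u}$. Then

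$$\langle f,Y_Tg\rangle\le u^2\int y\mathbf 1_{y>T}\,d\pi^2+\langle f',Yg\rangle+\langle g',Yf\rangle.$$

Since the powers of $K$ and $K^*$ preserve positivity, for every $l\ge1$,

$$\langle f',Yg\rangle\le\sum_{m\le l}\langle f',(K^m+K^{*m})g\rangle\le\big\|\mathbf 1_{f>u}\,(H_0+2l\Pi)\big\|_{\rm HS}+\frac{2\rho^{l+1}}{1-\rho}.$$

We have $\pi(f>u)\le u^{-2}$. So, for fixed $l$, the Hilbert–Schmidt norm tends to $0$ as $u\to\infty$, uniformly in $f$. The term $\langle g',Yf\rangle$ is treated in the same way. Choosing first $l$, then $u$, then $T$ proves the claim.

Write $\preceq$ for the order between operators given by their action on nonnegative functions. From $K^*\preceq Y_T+T\Pi$ we get

$$K\preceq Y=2K^*K+H_1\preceq2Y_TK+H_2,$$

where $H_2=2T\Pi+H_1$ is Hilbert–Schmidt. The operator $2Y_T$ preserves positivity and has norm at most $1/2$. Iteration therefore gives $K\preceq(I-2Y_T)^{-1}H_2$. The right-hand side is Hilbert–Schmidt, so the nonnegative kernel $k$ is dominated by a kernel in $L^2$. □

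Theorem 2 requires two more lemmas. The first is a standard hypercontractivity argument.

LEMMA 4. *If $\rho<1$ and $k_m\in L^p$ with $2<p<\infty$, there is $q\ge1$ such that, for all $n$ and all $f\ge0$,*

$$\mathbb E\prod_{i=1}^nf(X_i)\le\|f\|_q^n.$$

PROOF. We have $\|K^mg\|_p\le\|k_m\|_p\|g\|_2$. For a real constant $c$ and a centered variable $Y$, it is known that $\|c+Y\|_p^2\le c^2+(p-1)\|Y\|_p^2$ (see [15]). Hence, for $l$ large enough,

$$\|K^lg\|_p^2\le(\Pi g)^2+(p-1)\|k_m\|_p^2\,\rho^{2(l-m)}\|g-\Pi g\|_2^2\le\|g\|_2^2.$$

With $1/q_0=1/2-1/p$, this gives $\|K^l(fg)\|_p\le\|f\|_{q_0}\|g\|_p$. By induction, the lemma holds with exponent $q_0$ along any arithmetic progression of step $l$. Hölder's inequality over the $l$ residue classes gives the result with $q=lq_0$. □

LEMMA 5. *Let $k\in L^2$. Suppose that there are $\theta>0$ and constants $C_n$ such that $P_n(E^n)\le C_n\pi(E)^{\theta n}$ for all $n$ and all $E\subset S$. Then $k_m\in L^{7/3}$ for some $m$.*

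PROOF. Fix $l\ge1$ with $\theta(l+1)\ge3$. Let $F\subset S$ have measure $\beta>0$. For $0<i<l$, set $F_i=\{K^{l-i}\mathbf 1_F>\sqrt\beta\}$. Then $\pi(F_i)\le\sqrt\beta$, and the Markov property gives

$$\mathbb P(X_0\in F,\ X_i\notin F_i,\ X_l\in F)\le\beta^{3/2}.$$

The set $E=F\cup\bigcup_iF_i$ has measure at most $l\sqrt\beta$. Applying the hypothesis to it, we obtain

$$\mathbb P(X_0\in F,\ X_l\in F)\le l\beta^{3/2}+P_{l+1}(E^{l+1})\le C\beta^{3/2}.$$

Now let $F,F'$ be two sets, and let $\beta_-\le\beta_+$ be their measures in increasing order. Using the last bound for $F\cup F'$,

$$\langle\mathbf 1_F,K^l\mathbf 1_{F'}\rangle\le\min\big(\beta_-,\,C\beta_+^{3/2}\big)\le C\,\pi(F)^{3/5}\pi(F')^{3/5}.$$

For $f\ge0$ we have $\int_0^\infty\pi(f>u)^{3/5}du\le C\|f\|_{7/4}$. Integration over level sets thus gives $|\langle f,K^lg\rangle|\le C\|f\|_{7/4}\|g\|_{7/4}$. In particular, $K^l$ and $K^{*l}$ are bounded from $L^2$ to $L^p$, with $p=7/3$. Using these two bounds, with Minkowski's integral inequality in between,

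$$\|k_{2l+1}\|_p\le C\,\big\|\,\|k_{l+1}(x,x')\|_{L^2(x')}\big\|_{L^p(x)}\le C\,\big\|\,\|k_{l+1}(x,x')\|_{L^p(x)}\big\|_{L^2(x')}\le C\,\|k\|_2.\qquad\square$$

PROOF OF THEOREM 2. Assume (iii), where we may take $p<\infty$. Lemma 4, applied to $f=(1+h\sigma/n)^{1/q}$, gives $\mathbb Ee^{T_h(X)/q}\le e^{h/q}$. Hence $P_n(T_h>(q+1)h)\le e^{-h}$. By Proposition 1, for every symmetric $A$ and every $h>0$,

$$P_n(A)\le Ce^h\,\pi^n(A)^{\theta_0/(q+1)}+e^{-h}.$$

Optimizing in $h$ proves (i), with $\theta=\theta_0/(2q+2)$. Conversely, (i) implies (iii) by Theorem 1 and Lemma 5.

It remains to compare (i) and (ii). Assume (i), and let $r$ be as in Corollary 1. Suppose $H(Q\,|\,P_n)<\infty$, and put $H'=H(\operatorname{Sym}Q\,|\operatorname{Sym}P_n)\le H(Q\,|\,P_n)$. The variational formula for entropy gives

$$H(\operatorname{Sym}Q\,|\,\pi^n)=H'+\int\log L_n\,d\operatorname{Sym}Q\le H'+\frac{H'+\log\int L_n^r\,d\pi^n}{r-1},$$

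which proves (ii). Finally, assume (ii), and let $A$ be symmetric with $P_n(A)>0$. For $Q=P_n(\cdot\,|A)$, the measure $\operatorname{Sym}Q$ is carried by $A$. So (2.2) yields

$$\log\frac1{\pi^n(A)}\le C\Big(\log\frac1{P_n(A)}+1\Big),$$

which is (i). □

REMARK 1. The constants in (1.2) depend only on $\rho$, $m$, $p$, $\|k_m\|_p$, and the number and uniform norms of the functions $u_\alpha,v_\alpha$ in (2.5). Any decomposition with the properties listed there may be used. We have not tried to find the best exponent $\theta$.

**3. The Poissonian bound for empirical processes.** We return to the variables $Z$ and $\Sigma^2$ of the introduction. Let $Z^*$ be the supremum computed from the independent sample $X^*$.

THEOREM 3. *Assume* (1.3). *There is a constant $C$, depending only on the chain, such that for every $n$, every countable class $\mathscr F$ of functions bounded by $U$ and every $t\ge0$,*

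$$\mathbb P(|Z-\mathbb EZ|\ge t)\le C\exp\Big(-\frac t{CU}\log\Big(1+\frac{Ut}{\mathbb E\Sigma^2}\Big)\Big).\tag{3.1}$$

*The same inequality holds with $\mathbb EZ^*$ in place of $\mathbb EZ$.*

*Conversely, if $k\in L^2$ and* (3.1) *holds with a fixed constant for all $n$ and all classes consisting of one indicator function, then $k_m\in L^p$ for some $m$ and some $p>2$.*

Thus $Z$ concentrates around the mean of the *independent* supremum, with no multiplicative constant in front of that mean. The converse shows that the contracting chain (2.1) violates (3.1). The Poissonian bound therefore cannot follow from the hypotheses of [16] alone.

Theorem 2 leads directly to a bound involving the variance term of the independent sample. The next lemma replaces it by that of the chain.

LEMMA 6. *Assume $k\in L^2$ and $\rho<1$. Let $v=\mathbb E\Sigma^2$, and let $v^*$ be the same expectation for $X^*$. Then $v^*\le Cv$.*

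PROOF. Let $F=\sup_{g\in\mathscr F}g^2$. We may assume $\int F\,d\pi>0$. Choose $u>0$ such that $n\int(F-u)_+d\pi=u$, and set

$$Y(x)=\sup_{g\in\mathscr F}\sum_{i=1}^n\min\big(g^2(x_i),u\big),\qquad\mu=\mathbb EY(X^*).$$

Then $v^*\le\mu+u$.

The number of visits of $X$ to a set $E$ has mean $n\pi(E)$ and variance at most $n\pi(E)(1+\rho)/(1-\rho)$. By the second moment inequality, $X$ visits $E$ with probability at least $\frac{1-\rho}2\min(1,n\pi(E))$. Hence

$$v\ge\mathbb E\max_iF(X_i)\ge\frac{1-\rho}2\int_0^\infty\min\big(1,n\pi(F>s)\big)\,ds\ge\frac{1-\rho}2\,u.$$

For the last step, integrate over $[0,u]$ if $n\pi(F>u)\ge1$, and over $[u,\infty)$ otherwise.

It remains to bound $\mu$. Let $\delta$ correspond to $\varepsilon=1/2$ in Theorem 1. If $\mu\le4u/\delta$, we are done. Suppose that $\mu>4u/\delta$. Removing one observation decreases $Y$ by an amount in $[0,u]$, and these $n$ amounts add up to at most $Y$. The Efron–Stein inequality thus gives $\operatorname{Var}Y(X^*)\le u\mu$, so that $\pi^n(Y\le\mu/2)\le\delta$. Since $Y$ is symmetric, $P_n(Y\le\mu/2)\le1/2$. Therefore $v\ge\mathbb EY(X)\ge\mu/4$. □

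PROOF OF THEOREM 3. We may assume $v>0$. Let

$$\Psi(t)=\frac tU\log\Big(1+\frac{Ut}v\Big).$$

This function is convex and increasing, and $\Psi(2t)\le4\Psi(t)$. The event $\{|Z-\mathbb EZ^*|\ge t\}$ is symmetric. We bound its $\pi^n$-measure by (1.1) and apply (1.2). By Lemma 6 and the inequality $\log(1+x/C)\ge C^{-1}\log(1+x)$, valid for $C\ge1$, there is a constant $C_2$ such that

$$\mathbb P(|Z-\mathbb EZ^*|\ge t)\le C_2\,e^{-\Psi(t)/C_2},\qquad t\ge0.\tag{3.2}$$

This is the assertion about $\mathbb EZ^*$.

Integrating (3.2) and using Jensen's inequality, we get

$$\Psi(|\mathbb EZ-\mathbb EZ^*|)\le\mathbb E\Psi(|Z-\mathbb EZ^*|)\le C_2^2.$$

If $\Psi(t)>4C_2^2$, then $|\mathbb EZ-\mathbb EZ^*|<t/2$, and (3.2) at $t/2$ gives (3.1). If $\Psi(t)\le4C_2^2$, then (3.1) is trivial for $C$ large enough.

For the converse, take $\mathscr F=\{\mathbf 1_E\}$ with $0<\pi(E)\le1/2$. Then $U=1$ and $\mathbb EZ=\mathbb E\Sigma^2=n\pi(E)$. Inequality (3.1) at $t=n/2$ gives

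$$P_n(E^n)\le C\,\big(2\pi(E)\big)^{n/(2C)}.$$

We may assume $C\ge1$, and the bound is then trivial for the remaining sets $E$. Lemma 5 completes the proof. □

REMARK 2. Suppose that (1.3) holds only for the kernel $K^m$. This is the case for every $\psi$-mixing chain, since then $|k_m-1|\le1/2$ for large $m$. Theorem 3 applies to each of the $m$ subsamples along residue classes modulo $m$, and $Z$ is at most the sum of the corresponding suprema. This gives the Poissonian bound for deviations of $Z$ above the sum of their means. Our method does not give concentration around $\mathbb EZ$ in this generality.
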